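# The Exact Profile Maximum Likelihood Clumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pavlichin, Jiao and Weissman noticed on alphabets of two and three symbols that the profile maximum likelihood (PML) distribution gives exactly equal probability to comparably frequent symbols, and they built an algorithm on this observation. We prove a clumping theorem for every alphabet size and every sufficiently large sample. Above a probability threshold $n^{-1-o(1)}$, an exact PML distribution takes only $n^{o(1)}$ distinct values within one standard deviation of any count. It therefore has at most $n^{1/3+o(1)}$ level sets above the threshold, and the exponent $1/3$ is attained. The previous bound was $n-1$. For samples without singletons no threshold is needed, and the exact PML can be computed in time $\exp(n^{1/3+o(1)})$. We also prove the conjecture of Pavlichin, Jiao and Weissman on the multi-dimensional PML over a binary alphabet.

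## I. Introduction

Maximum likelihood behaves very differently once the labels of the data are discarded. Given $n$ samples with empirical distribution $\hat p$, the profile maximum likelihood distribution [2] maximizes the probability of the multiset of counts. On a known alphabet it is

$$p^*\in\arg\max_p\ \operatorname{perm}\Big(\big(p_i^{\,n\hat p_j}\big)_{i,j}\Big). \tag{1}$$

Plugging $p^*$ into the entropy, the support size and other symmetric functionals gives sample-optimal estimators [3]–[5]. These guarantees come from comparing likelihoods, and they say little about the fine structure of $p^*$.

Pavlichin, Jiao and Weissman [1] proposed a description of that structure. In the small cases they could solve, $p^*$ does not smooth the empirical distribution. It merges symbols with statistically indistinguishable counts into common level sets. Their approximate PML algorithm searches over such clumpings, on the premise that the phenomenon persists for large alphabets. This paper proves that it does, in the following quantitative form.

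1. **Local clumping.** Every window of one standard deviation contains at most $n^{o(1)}$ distinct values $np_i^*$, apart from values below a threshold $n^{-o(1)}$. This holds for every sample and every exact maximizer, with known or unknown support size.

2. **The number of level sets.** Up to a factor $n^{o(1)}$, the number of level sets above the threshold equals the number of distinct values of $\lfloor\sqrt{\text{count}}\rfloor$ in the sample. Its maximum over samples is $n^{1/3+o(1)}$. The empirical distribution can have about $\sqrt{2n}$ level sets.

3. **Exact computation.** If no symbol occurs exactly once, every level set lies above the threshold. The exact PML can then be found in time $\exp(n^{1/3+o(1)})$ by a search over clumpings.

4. **The binary conjecture.** We prove the converse of Theorem 4 of [1], which is conjectured there.

The best earlier bound we know is due to Orlitsky, Santhanam, Viswanathan and Zhang [2, Theorem 4]. They apply Descartes' rule to the first-order conditions and obtain at most $\min\{2^m,n-1\}$ distinct probabilities, where $m$ is the number of observed symbols. Exact computations for patterns of length up to 14 have relied on an unproved assumption about this number [6]. Local optimality of the uniform distribution is studied in [7]. Approximate maximizers with few values are constructed in [8], [9], but they give no bound for an exact maximizer.

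For the nonparametric maximum likelihood estimator of a mixture, the analogous phenomenon is called self-regularization [10], [11]. That optimization problem is convex, and its atoms are the maxima of a single gradient function. Problem (1) is not convex, and our proof depends on the finite-size terms that separate it from a mixture likelihood.

Several tools are borrowed. Treating permanents through stable polynomials and scaling goes back to Gurvits [13]. Lemmas 1(b) and 2 adapt the centered expansion and the Maclaurin-type inequality of Han and Niles-Weed [12] to stable forms. Power sums serve as local coordinates in proofs of the degree principle for symmetric polynomials [15].

Section II states the results. Section III proves the clumping theorem from eight lemmas. The appendices contain the remaining proofs.

## II. Level sets of the profile maximum likelihood distribution

### A. Setting

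We maximize the probability of the observed fingerprint over one of two classes:

- all distributions on a given finite alphabet;
- all distributions, with a continuous part allowed as in [2].

In both cases a maximizer $p^*$ exists, and for $n\ge2$ it has finitely many atoms [2, Theorem 1 and Corollary 5]. Write $\theta_i=np_i^*>0$, $1\le i\le K$, for their expected counts, and put $L=\log n$.

The *windows* are the intervals $[k^2,(k+1)^2)$, $k=0,1,\dots$. The width of a window has the order of the standard deviation of a count lying in it. Let $J$ be the number of windows that contain an observed positive count.

Call a value $\theta_i$ *visible* if $\theta_i\ge\exp(-L^{0.01})$. Let $V$ be the number of distinct visible values.

### B. The number of level sets

**Theorem 1.** *There is an absolute constant $n_0$ such that, for every sample of size $n\ge n_0$ and every PML distribution of that sample, each window contains at most $\exp(L^{0.99})$ distinct visible values.*

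**Theorem 2.** *Under the same assumptions,*

$$\frac{J}{5\sqrt L}-1\ \le\ V\ \le\ 5J\exp(L^{0.99}). \tag{2}$$

*The maximum of $V$ over samples of size $n$ is $n^{1/3+o(1)}$. If no symbol occurs exactly once, then every atom is visible, and a PML distribution can be computed exactly, as a vector of algebraic numbers, in time $\exp(Jn^{o(1)})\le\exp(n^{1/3+o(1)})$.*

Theorem 1 is proved in Section III and Theorem 2 in Appendix E.

**Remark 1.** When singletons are present, we do not bound the number of invisible values. On an alphabet of size at most $n(\log n)^{O(1)}$, their total probability is $o(1)$. This covers the range in which entropy can be estimated consistently. The exponents $0.01$ and $0.99$ are not optimized, and $n_0$ is very large. The theorems concern the exact PML and make no claim about the accuracy of the algorithm of [1].

### C. A size 2 alphabet with $D$ distributions

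Suppose $n_d$ samples are drawn from the $d$-th of $D$ distributions on $\{1,2\}$, and let $\hat p^{(d)}$ be their empirical distribution.

**Theorem 3.** *The $D$-tuple of uniform distributions is a $D$-dimensional PML if and only if $\sum_d4n_d(\hat p_1^{(d)}-\frac12)^2\le1$.*

Necessity is Theorem 4 of [1]. Sufficiency is proved in Appendix F.

## III. Why the profile maximum likelihood clumps

### A. The argument: an overview

Suppose $r$ atoms are close together but distinct. Moving them slightly changes their first $r$ power sums in any desired direction. Such a move can imitate the addition of an infinitesimal "virtual symbol" whose expected count $z$ is a complex number. Optimality then gives first- and second-order conditions on a large complex domain.

For suitable $z$, the Poisson weights $e^{-z}z^y/y!$ oscillate rapidly in $y$. A virtual symbol there detects that counts are assigned to symbols without replacement. The effect resembles Gaussian noise of negative variance. The square of such a noise has positive variance, and a combination of virtual symbols that isolates the square violates the second-order condition. If the counts die out too quickly for this construction, the first-order condition fails instead.

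From now on $n$ is large, and $C$, $c$ and all implied constants are absolute. Set

$$r=\lceil e^{L^{0.55}}\rceil,\quad \delta=r^{-5},\quad \varepsilon=e^{-L^{0.6}},\quad \mu=e^{-L^{0.65}},\quad W=L^{1/3},\quad A=e^{L^{0.9}},\quad \xi=e^{-L^2/4}.$$

In the list $1/r,\ \varepsilon,\ \mu,\ e^{-W^2},\ 1/A,\ 1/n,\ \xi$, each term is smaller than every fixed power of the preceding one.

### B. The likelihood as a stable form

A *vector* is a complex function of $y\in\{0,1,\dots\}$, and operations on vectors are pointwise. Put

$$\pi_z(y)=e^{-z}z^y/y!,\qquad \mathrm{kl}(x,\theta)=x\log(x/\theta)-x+\theta\ \ge(\sqrt x-\sqrt\theta)^2 .$$

Direct computation gives

$$\frac{\pi_x(y)}{\pi_\theta(y)}=e^{\mathrm{kl}(x,\theta)}\Big(\frac x\theta\Big)^{y-x},\qquad \frac{|\pi_z|^2}{\pi_\theta}=e^{|z-\theta|^2/\theta}\,\pi_{|z|^2/\theta},\qquad |\pi_z|=e^{|z|-\Re z}\pi_{|z|}. \tag{3}$$

Since $e^\lambda-1-\lambda\ge c\min(\lambda^2,|\lambda|)$, we also have

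$$\sqrt x\,|\log(x/\theta)|\le C\Big(\sqrt{\mathrm{kl}(x,\theta)}+\mathrm{kl}(x,\theta)/\sqrt x\Big). \tag{4}$$

The right side is $O(L^{0.515})$ when $x\ge L^{0.97}$ and $\mathrm{kl}(x,\theta)\le10L$.

Let $[v]$ be the infimum of $\sum c_k$ over all finite nonnegative combinations $\sum c_k\pi_{t_k}\ge|v|$ with $t_k\ge0$. Then

$$\big[\pi_\theta\mathbf 1\{|\sqrt y-\sqrt\theta|>t\}\big]\le2e^{-t^2},\qquad [v]^2\le\big[|v|^2/\pi_\theta\big],\qquad [\mathbf 1_y]\le\frac1{\pi_y(y)}\le3\sqrt{y+1}. \tag{5}$$

The first bound follows from (3) with $x=(\sqrt\theta\pm t)^2$. The second follows from $2|v|\le s\pi_\theta+|v|^2/(s\pi_\theta)$ for $s>0$.

Let $\theta_c/n$ be the continuous mass of $p^*$. Let $\Gamma(y_1,\dots,y_K)$ be the probability that $y_1,\dots,y_K$, together with a Poisson$(\theta_c)$ number of ones, have the observed multiset of positive counts. Define the symmetric multilinear form

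$$Z(v_1,\dots,v_K)\ \propto\ \sum_{y_1,\dots,y_K}\Gamma(y_1,\dots,y_K)\prod_iv_i(y_i),\qquad Z(\pi_{\theta_1},\dots,\pi_{\theta_K})=1 .$$

Under Poisson sampling with total intensity $s$, the fingerprint has probability $\pi_s(n)$ times its probability under $n$ samples. Since $\pi_s(n)\le\pi_n(n)$, optimality of $p^*$ gives $Z\le1$ on all tuples of Poisson laws. Hence

$$|Z(v_1,\dots,v_K)|\le\prod_i[v_i]. \tag{6}$$

If $h(0)=h(1)=0$, then $\sum_ih(y_i)$ equals a constant $c_h$ on the support of $\Gamma$. Therefore

$$\sum_iZ(v_1,\dots,hv_i,\dots,v_K)=c_h\,Z(v_1,\dots,v_K). \tag{7}$$

Call a symmetric $m$-linear form $G$ with nonnegative coefficients *stable* if $G(v,\dots,v)\ne0$ whenever $\Im v>0$. Fixing positive vectors in some slots of $Z$ leaves a stable form in the other slots. Indeed, if $\theta_c=0$ then $Z$ is a multiple of a permanent, and its diagonal is a monomial. Fixing a slot differentiates the diagonal in a positive direction, which preserves stability [14]. If $\theta_c>0$, add $k$ slots holding $\pi_{\theta_c/k}$, let $k\to\infty$, and apply Hurwitz's theorem.

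A *base* for $G$ is a positive vector $\beta$. Once a base is chosen, we scale $G$ so that $G(\beta,\dots,\beta)=1$, and omitted arguments are understood to be $\beta$. Put

$$\|a\|_G^2=|G(a)|^2-G(a,\bar a),\qquad \langle a\rangle_G=\|a\|_G+|G(a)| .$$

We call $a$ *centered* if $G(a)=0$.

**Lemma 1.** *Let $G$ be a stable $m$-form with base $\beta$, where $m\ge2$.*

*(a) $\|\cdot\|_G$ is a Hilbert seminorm that vanishes on $\beta$. Also $\|a\|_G\le G(|a|)$ and $(m-1)\|a\|_G^2\le G(|a|^2/\beta)$.*

*(b) $|G(a_1,\dots,a_s)|\le(C\sqrt s)^s\prod_i\langle a_i\rangle_G$.*

*(c) If $m\ge4$ and $|a|\le H\beta$, then*
$$G(a,a,\bar a,\bar a)-|G(a,a)|^2=2\|a\|_G^4+O\Big(\frac{\|a\|_G^4}m+\frac{H^2\|a\|_G^2}{m^2}+|G(a)|\langle a\rangle_G^3\Big).$$

*(d) Suppose $G$ is obtained, up to scale, by fixing a positive vector in one slot of a stable form $G'$ with the same base. If $|a|\le H\beta$, then $\langle a\rangle_{G'}\le C(\langle a\rangle_G+H/m)$.*

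**Lemma 2.** *Let $\eta\le c$. Suppose each of $v_1-\beta,\dots,v_k-\beta$, and also their sum, has $\langle\cdot\rangle_G\le\eta/\sqrt m$. Then for $0\le s\le m-k$,*

$$G(v_1,\dots,v_k,a_1,\dots,a_s)=G(a_1,\dots,a_s)+O\Big(\eta\,(C\sqrt s)^s\prod_i\langle a_i\rangle_G\Big).$$

### C. Nearly equal symbols

Divide $[n^{-3},n]$ into *bins* according to the value of $\lfloor L^3(\log\theta+\sqrt\theta)/\delta\rfloor$. At most $n^4$ symbols have their values in bins. A range of length $O(L)$ in $\sqrt\theta$ meets at most $r^6$ bins. For $\theta,\theta'$ in the same bin,

$$|\pi_{\theta'}(y)/\pi_\theta(y)-1|\le\delta\qquad\text{whenever }|\sqrt y-\sqrt\theta|\le L. \tag{8}$$

To see this, put $\lambda=\log(\theta'/\theta)$. The logarithm of the ratio is $(y-\theta)\lambda-\theta(e^\lambda-1-\lambda)$, and $|\lambda|(1+\sqrt\theta)=O(\delta/L^3)$.

In the next two lemmas, $B$ is a set of $R$ symbols from one bin and $\theta$ is a point of that bin. The slots in $B$ hold their vectors $\pi_{\theta_i}$. Another $k$ slots are free, where $2\le k\le r$. The remaining slots hold positive vectors whose values of $[\cdot]$ have product at most 2. We write $Z(a_1,\dots,a_k)$ for the resulting form.

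**Lemma 3.** *Let $R\ge1$, and let $G$ be the $(R+k)$-form obtained by freeing the slots in $B$ as well. There are a base $\beta$, vectors $(v_i)_{i\in B}$ and a number $0<c_*\le3$ such that*

$$|\beta-\pi_\theta|\le\delta\pi_\theta,\quad[\beta]\le1+\xi^2,\quad|v_i-\beta|\le C\delta\beta,\quad G(v_i)=1,\quad\sum_{i\in B}(v_i-\beta)=0,$$

$$Z(a_1,\dots,a_k)=c_*\,G\big((v_i)_{i\in B},a_1,\dots,a_k\big)+O\Big(\xi\prod_i[a_i]\Big).$$

*Each $v_i$ is a positive multiple of a vector $\tilde v_i$ with $[\tilde v_i-\pi_{\theta_i}]\le\xi^2$. Lemma 2 applies to the $v_i$ with $\eta=C\delta$.*

**Lemma 4.** *For $k=2$ and $R\ge0$,*

$$-Z(a,\bar a)\ \le\ \frac{C\,Z(|a|^2/\pi_\theta,\pi_\theta)}{R+1}+C\xi\big[|a|^2/\pi_\theta\big]\ \le\ \frac{C\,[|a|^2/\pi_\theta]}{R+1}.$$

Lemmas 1–4 are proved in Appendix A.

### D. Virtual symbols

For the rest of this section, suppose Theorem 1 fails. Then some bin contains at least $\exp(L^{0.99})/r^6$ distinct visible values. Choose a set $S=\{1,\dots,r\}$ of its symbols with distinct visible values, and remove them from the bin. Let $\theta_0$ be the value of a visible symbol that remains in it. For a binned symbol $j\notin S$, let $R_j$ be the number of symbols left in its bin. Thus $R_0\ge\exp(L^{0.99}/2)$.

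Let $M$ be the form $Z$ with the slots in $S$ free and with base $\pi_{\theta_0}$. Write $\|\cdot\|=\|\cdot\|_M$. By (5) and (8), $[\pi_{\theta_i}-\pi_{\theta_0}]\le2\delta$ for $i\in S$. So the constant that normalizes $M$ is $1+O(r\delta)$, and (6) holds for $M$ up to that factor.

It is convenient to multiply vectors formally. Let $\mathcal A$ be the symmetric algebra of the centered vectors modulo null vectors, truncated above degree $r$. On degree $s$ use $r^s$ times the projective tensor norm, and sum over degrees. This makes $\mathcal A$ a finite-dimensional commutative Banach algebra.

Identify a vector $v$ with $M(v)+(v-M(v)\pi_{\theta_0})\in\mathcal A$. Then $\pi_{\theta_0}$ is the unit, and $\|v\|_{\mathcal A}=|M(v)|+r\|v\|\le Cr[v]$. By Lemma 1(b), $M$ defines a linear functional of norm one on $\mathcal A$, with $M(v_1\cdots v_s)=M(v_1,\dots,v_s)$ for $s\le r$.

Let $\ell(z)\in\mathcal A$ be the image of $\pi_z$, and put

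$$f(z)=M(\pi_z),\qquad \mathbb EX=\frac{M\big(X\prod_{i\in S}\ell(\theta_i)\big)}{M\big(\prod_{i\in S}\ell(\theta_i)\big)} .$$

The product is $1+O(r^2\delta)$, so $|\mathbb EX|\le2\|X\|_{\mathcal A}$. The functional $\mathbb E$ is not positive.

**Lemma 5.** *Let $U\ni\theta_0$ be a bounded domain, symmetric about the real axis, on which $\|\ell-1\|_{\mathcal A}\le1/2$. Suppose the real segments from $\theta_0$ to the $\theta_i$, $i\in S$, lie in $U$ and have hyperbolic length at most $1/r$. Let $\nu$ be a complex measure of total variation at most 1, supported within hyperbolic distance $\frac12\log r$ of $\theta_0$. Then $X=\int\log\ell\,d\nu$ satisfies*

$$|\mathbb EX|\le\xi,\qquad \mathbb E(X\bar X)\le\xi. \tag{9}$$

The proof is in Appendix B. On $U$ we have $\|\log\ell(z)-\log f(z)\|_{\mathcal A}\le2r\|\pi_z\|$. Taking $\nu$ to be a point mass at an admissible $z$ therefore gives

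$$|f(z)-1|\le C(r\|\pi_z\|+\xi). \tag{10}$$

### E. Moving into the complex plane

We measure the supply of symbols able to produce a count near $x$ by

$$N(x)=\max_{j\text{ binned}}R_j\,e^{-\mathrm{kl}(x,\theta_j)} .$$

Put $x_1=L^{0.975}$. For $\theta_0\le x\le x_1$, visibility gives $\mathrm{kl}(x,\theta_0)\le x_1(\log x_1+L^{0.01})=O(L^{0.985})$. Hence $N\ge A$ on $[\theta_0,\max(\theta_0,x_1)]$.

Now fix $x$ to be the largest point of $[\theta_0,\max(\theta_0,5L)]$ such that $N\ge A$ on $[\theta_0,x]$. Then

$$x\ge x_1,\qquad\text{and either }x\ge5L\text{ or }N(x)=A. \tag{11}$$

Choose a symbol that attains $N=N(x)$. Let $\theta$ be its value, $B$ its bin and $R=|B|$. Then $A\le N\le R\le n^4$ and $\mathrm{kl}(x,\theta)=\log(R/N)\le4L$.

Let $I$ be the smallest interval containing $\theta_0$, $x$ and $\theta$. We have $N(\cdot)\ge A$ on $I$, and the interval $\sqrt I$ has length at most $5\sqrt L$.

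**Lemma 6.** *We have $\|\ell-1\|_{\mathcal A}\le1/2$ on $U_0=\{\zeta^2:\operatorname{dist}(\zeta,\sqrt I)<c\}$, and $\|\ell-1\|_{\mathcal A}\le\mu$ on $I$. Moreover $|\mathbb EX-M(X)|\le\mu\|X\|_{\mathcal A}$ for all $X\in\mathcal A$.*

Define

$$Pv=v-\frac{M(v)}{f(\theta)}\pi_\theta,\qquad b(z)=P\pi_z,\qquad \kappa(z)=\frac{e^{|z-\theta|^2/\theta}}R,\qquad \Delta=\{z:\kappa(z)\le\varepsilon\}.$$

The vector $Pv$ is centered. Lemma 4, together with (3) and (5), gives

$$\|Pv\|^2\le C\big[|v|^2/\pi_\theta\big]/R,\qquad \|b(z)\|^2\le C\kappa(z)\quad(z\in\mathbb C). \tag{12}$$

By Lemma 6, the following holds in $\mathcal A$:

$$\ell(z)=\frac{f(z)}{f(\theta)}\ell(\theta)+b(z)=f(z)+b(z)+O(\mu|f(z)|). \tag{13}$$

**Lemma 7.** *On the disc $\Delta$ we have $f=1+o(1)$, and (9) holds for every measure on $\Delta$ of total variation at most 1.*

Put $u=\sqrt{x\theta}$. On the circle $|z|=u$, identity (3) reads $|\pi_z|^2/\pi_\theta=R\kappa(z)\pi_x$. Let $\chi$ be the indicator of $|\sqrt y-\sqrt x|\le W$, and put $a(z)=P(\chi\pi_z)$. By (5) and (12),

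$$\|b(z)-a(z)\|\le\mu\sqrt{\kappa(z)}\qquad(|z|=u). \tag{14}$$

The next lemma says that (12) is nearly sharp on this circle, and that the fourth moment has its Gaussian sign.

**Lemma 8.** *Let $z\in\Delta$ satisfy $|z|=u$ and $|z-\theta|^2/\theta\ge L^{0.8}$. With $a=a(z)$, $b=b(z)$ and $\kappa=\kappa(z)$,*

$$\|a\|^2\ge\kappa r^{-C},\qquad M(b,b,\bar b,\bar b)-|M(b,b)|^2\ge\kappa^2r^{-C}.$$

Lemmas 6 and 7 are proved in Appendix C, and Lemma 8 in Appendix D.

### F. Proof of Theorem 1

We have $\kappa(u)=e^{(\sqrt x-\sqrt\theta)^2}/R\le1/N<\varepsilon^2$. There are two cases, according to the size of $\kappa(-u)$.

**Case 1: $\kappa(-u)\ge\varepsilon^2$.** We contradict the second inequality in (9).

Choose $z_0$ with $|z_0|=u$ and $\kappa(z_0)=\varepsilon^2$. Put
$$\tau^2=|z_0-\theta|^2/\theta=\log(R\varepsilon^2)\ge L^{0.9}/2,\qquad T=100L^{0.6}.$$
Since $|z_0|^2=x\theta$, we have $|x-z_0|=\tau\sqrt x$.

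Consider the map $\lambda\mapsto x\lambda-z_0(e^\lambda-1)$ on the disc $|\lambda|\le4T/(\tau\sqrt x)=o(1)$. Its derivative is $(x-z_0)(1+o(1))$, because $\sqrt{\theta/x}\le1+2L^{0.0125}$ and so $T\sqrt{\theta/x}/\tau^2\to0$. Hence the equation

$$x\lambda(t)-z_0(e^{\lambda(t)}-1)=it$$

has a holomorphic solution for $|t|\le2T$, with values in that disc and $\lambda(0)=0$. For $z(t)=z_0e^{\lambda(t)}$,

$$\log\frac{\kappa(z(t))}{\varepsilon^2}=x\big(e^{2\Re\lambda}-1-2\Re\lambda\big)-2\Im t=-2\Im t+O(L^{0.3}).$$

By (12), the function $\psi(t)=e^{-it}b(z(t))$ therefore satisfies $\|\psi(t)\|_{\mathcal A}\le r^2\varepsilon$ for $|t|\le2T$.

For real $t$ we have $z(t)\in\Delta$, and (13) gives
$$\log\ell=\log f+b/f-b^2/(2f^2)+O(r^6\varepsilon^3)$$
at $z(t)$. Apply $\mathbb E$, using (9), Lemma 6 and $M(b)=0$. This gives $\log f=O(r^4\varepsilon^2)$, and hence

$$\log\ell(z(t))=\log f(z(t))+e^{it}\psi(t)-\tfrac12e^{2it}\psi(t)^2+O(r^6\varepsilon^3). \tag{15}$$

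We extract the second harmonic with the kernel $\phi(t)=e^{-2it-t^2/T}\sin(t/2)/(\pi t)$. For $g$ holomorphic and bounded by 1 on $|t|\le2T$, and for every integer $j$,

$$\int_{-T}^T\phi(t)e^{ijt}g(t)\,dt=\mathbf 1\{j=2\}\,g(0)+O(e^{-T/16}). \tag{16}$$

To prove (16), indent the path below 0 and expand the sine. This gives the difference of two integrals of $e^{i\omega t-t^2/T}g(t)/(2\pi it)$, with $\omega=j-2\pm\frac12$. Shift each to $\Im t=\operatorname{sign}(\omega)T/4$. The new paths contribute $O(e^{-T/16})$, and the residue $g(0)$ is collected exactly when $\omega>0$.

Let $X=\int_{-T}^T\phi(t)\log\ell(z(t))\,dt$, and note that $\int_{-T}^T|\phi|\le r$. By (15) and (16), $X$ equals a scalar minus $\frac12b(z_0)^2$, up to an error $O(r^7\varepsilon^3)$. The quantity $\mathbb E(X\bar X)-|\mathbb EX|^2$ does not change when a scalar is added to $X$. Lemmas 6 and 8 now give

$$\mathbb E(X\bar X)\ \ge\ \tfrac14\varepsilon^4r^{-C}-O(r^{11}\varepsilon^5)\ >\ r^2\xi .$$

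This contradicts (9) applied to $X/r$.

**Case 2: $\kappa_-:=\kappa(-u)<\varepsilon^2$.** We contradict the first inequality in (9).

Since $\kappa_-=e^{(\sqrt x+\sqrt\theta)^2}/R\ge e^xn^{-4}$, we have $x<5L$. By (11), $N=A$. Substituting $R=Ae^{\mathrm{kl}(x,\theta)}$ gives

$$\kappa_-=e^{2u}(eu/x)^{2x}/A. \tag{17}$$

As $\log A=o(x)$, this forces $u\le x/2$. On $|z|=u$ we have $\kappa(z)=\kappa_-e^{-2(u+\Re z)}$, so the circle lies in $\Delta$. Note also that $\kappa\ge n^{-4}$ everywhere.

For $z$ on the circle, put $Y(z)=\ell(z)/\ell(\theta)-1$. By (13), $Y$ is the sum of a scalar of size $o(1)$ and $b(z)/\ell(\theta)$. By (9), $|\mathbb E\log(1+Y)|\le2\xi$. These two facts give $\|Y\|_{\mathcal A}\le Cr\sqrt\kappa$, and then
$$\mathbb EY=\tfrac12\mathbb EY^2+O(r^3\kappa^{3/2}).$$
In particular $\mathbb EY=O(r^2\kappa)$. Lemma 6 and (14) give $\mathbb EY^2-(\mathbb EY)^2=M(a,a)+O(r^2\mu\kappa)$. Since $|e^z|\kappa(z)\le\kappa_-e^{-u}$, we obtain

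$$e^z\,\mathbb EY(z)=\tfrac12e^zM\big(a(z),a(z)\big)+O\big(r^3\varepsilon\,\kappa_-e^{-u}\big)\qquad(|z|=u). \tag{18}$$

Both main terms in (18) are entire. The left side is $\sum_y\omega_yz^y/y!$, where $\omega_y=\mathbb E(\mathbf 1_y/\ell(\theta))-1=O(r\sqrt{y+1})$ by (5). The main term on the right has no Taylor terms of degree below $k=\lceil2(\sqrt x-W)^2\rceil$.

Delete all terms of degree below $k$ from both sides. This multiplies the error by at most $k+1=O(L)$. Now evaluate at $z=-u$. There $a(z)$ is real and centered, so $M(a,a)=-\|a\|^2$. Lemma 8 applies, because $|z-\theta|^2/\theta\ge x$. With (17), it gives

$$\Big|\sum_{y\ge k}\omega_y\frac{(-u)^y}{y!}\Big|\ \ge\ \kappa_-e^{-u}r^{-C}\ \ge\ (eu/x)^{2x}e^{-o(x)} .$$

On the other hand, Stirling's formula and $u\le x/2$ bound the same sum by

$$Cr(eu/k)^k=Cr\,(x/k)^k\,(x/eu)^{2x-k}\,(eu/x)^{2x}\le4^{-x}e^{o(x)}(eu/x)^{2x}.$$

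Here we used $k=(2+o(1))x$ and $(2x-k)\log(x/u)=O(WL^{0.515})=o(x)$, which follows from (4). The two bounds are incompatible, and Theorem 1 follows. ∎

## Appendix A. Proofs of Lemmas 1–4 (stable forms)

### A. Proof of Lemma 1

Let $g(v)=G(v,\dots,v)$. For real $a$, stability gives $g(t\beta-a)=\prod_{l=1}^m(t-\lambda_l)$ with all $\lambda_l$ real. If $|a|\le H\beta$ then $|\lambda_l|\le H$, since $g$ is homogeneous and positive on positive vectors. Comparing coefficients, the value of $G$ on $s$ copies of $a$ is $e_s(\lambda)/\binom ms$, where $e_s$ is the elementary symmetric polynomial. In particular

$$G(a)=\bar\lambda:=\frac1m\sum_l\lambda_l,\qquad \|a\|_G^2=\frac{\sum_l(\lambda_l-\bar\lambda)^2}{m(m-1)} .$$

(a) This formula shows that $\|\cdot\|_G$ is a Hilbert seminorm vanishing on $\beta$. For $a\ge0$ we have $\|a\|_G\le G(a)$. Summing over coordinates gives $\|a\|_G\le G(|a|)$ in general.

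The weights $G(\mathbf 1_{y_1},\dots,\mathbf 1_{y_m})\prod_i\beta(y_i)$ define an exchangeable law. Under it, the variables $(a/\beta)(y_i)$ have variance at most $G(|a|^2/\beta)$ and pairwise covariance $-\|a\|_G^2$. Their sum has nonnegative variance, which is the last claim.

(b) For real centered $a$ and complex $t$, we have $\prod_l|1+t\lambda_l|\le\exp(|t|^2\sum\lambda_l^2/2)$. Cauchy's estimate gives $|e_s(\lambda)|\le(e\sum\lambda_l^2/s)^{s/2}$. Since $\binom ms\ge(m/s)^s$, the value of $G$ on $s$ copies of $a$ is at most $(\sqrt{es}\,\|a\|_G)^s$ in modulus. The binomial theorem extends this to all real $a$, with $\langle a\rangle_G$ in place of $\|a\|_G$. Polarization costs a factor $s^s/s!\le e^s$, and passing to complex vectors costs $2^s$.

(c) By (b), centering $a$ costs $O(|G(a)|\langle a\rangle_G^3)$, and it at most doubles $H$. For real centered $a$,

$$G(a,a,a,a)=\frac{3(\sum\lambda_l^2)^2-6\sum\lambda_l^4}{m(m-1)(m-2)(m-3)}=3G(a,a)^2+O\Big(\frac{\|a\|_G^4}m+\frac{H^2\|a\|_G^2}{m^2}\Big).$$

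For complex $a$, apply this to $\cos t\,\Re a+\sin t\,\Im a$ and polarize.

(d) The polynomial $g$ is a derivative of the diagonal $g'$ of $G'$ in a positive direction. Hence $g/g'$ has nonpositive imaginary part when $\Im v>0$ [14]. For real $a$, the roots $\lambda_l$ therefore interlace the corresponding roots $\lambda_l'$ of $g'$. It follows that $|\sum F(\lambda'_l)-\sum F(\lambda_l)|$ is at most the supremum of $|F|$ plus its total variation on $[-H,H]$. Take $F(\lambda)=\lambda-\bar\lambda$ and $F(\lambda)=(\lambda-\bar\lambda)^2$. For complex $a$, treat the real and imaginary parts separately. ∎

### B. Proof of Lemma 2

Put $d_i=v_i-\beta$. The left side equals $\sum_qG(e_q(d),a_1,\dots,a_s)$, where $e_q(d)$ is an elementary symmetric tensor. We use the formal identity
$$\prod_i(1+td_i)=\exp\Big(\sum_{j\ge1}(-1)^{j-1}\frac{t^j}j\sum_id_i^j\Big).$$
It shows that the projective seminorm of $e_q(d)$, relative to $\langle\cdot\rangle_G$, is at most the coefficient of $t^q$ in

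$$\exp\Big(\frac{\eta t}{\sqrt m}+m\sum_{j\ge2}\frac1j\Big(\frac{\eta t}{\sqrt m}\Big)^j\Big).$$

For $1\le q\le m$, the exponent at $t=\sqrt q/(2\eta)$ is at most $\frac12+\frac q4$. So the coefficient is at most $(C\eta/\sqrt q)^q$. By Lemma 1(b) and $(q+s)^{q+s}\le2^{q+s}q^qs^s$, the $q$-th term is at most $(C\eta)^q(C\sqrt s)^s\prod\langle a_i\rangle_G$. Sum over $q\ge1$. ∎

### C. Proof of Lemma 3

Let $\tilde v_i$ equal $\pi_{\theta_i}$ on $|\sqrt y-\sqrt\theta|\le L$ and $\pi_\theta$ elsewhere. By (5) and (8), $|\tilde v_i-\pi_\theta|\le\delta\pi_\theta$ and $[\tilde v_i-\pi_{\theta_i}]\le\xi^2$. By (6), putting the $\tilde v_i$ in the slots of $B$ changes $Z(a_1,\dots,a_k)$ by $O(R\xi^2\prod[a_i])$.

For $\gamma\in(0,\infty)^B$, put $\beta=R^{-1}\sum\gamma_i\tilde v_i$, and let $g$ be the diagonal of $G$. The function $g(\beta)^{R/(R+k)}/\prod\gamma_i$ is homogeneous of degree zero. It tends to infinity at the boundary of the simplex $\sum\gamma_i=R$. Take a minimizer in this simplex and use the corresponding $\beta$ as the base.

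Stationarity says that $v_i=\gamma_i\tilde v_i$ satisfies $G(v_i)=1$. The base $\beta$ is a convex combination of the $\tilde v_i$, which gives its two stated properties. It also gives $G(\tilde v_i)=1+O(\delta)$, so $\gamma_i=1+O(\delta)$ and $|v_i-\beta|\le C\delta\beta$.

Lemma 1(a) now gives $\langle v_i-\beta\rangle_G\le C\delta/\sqrt{R+k}$, so Lemma 2 applies. The formula for $Z$ holds for some $c_*>0$ by multilinearity. Taking every $a_i=\beta$ and using (6) shows that $c_*\le3$. ∎

### D. Proof of Lemma 4

For $R=0$, use
$$2|a(y)a(y')|\le|a(y)|^2\frac{\pi_\theta(y')}{\pi_\theta(y)}+|a(y')|^2\frac{\pi_\theta(y)}{\pi_\theta(y')}.$$
For $R\ge1$, Lemmas 2 and 3 give

$$Z(a,\bar a)=c_*\big(|G(a)|^2-\|a\|_G^2+O(\delta\langle a\rangle_G^2)\big)+O(\xi[a]^2)\ge-2c_*\|a\|_G^2-C\xi[a]^2 .$$

Put $v=|a|^2/\beta$. Lemma 1(a) gives $(R+1)\|a\|_G^2\le G(v)$ and $\langle v\rangle_G\le2G(v)$. The second bound implies $Z(v,\beta)=c_*G(v)(1+O(\delta))+O(\xi[v])$. Together with (5), this proves the first inequality. The second follows from (6) and $R\le n^4$. ∎

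## Appendix B. Proof of Lemma 5 (virtual symbols)

By approximation, we may assume that $\nu$ has finite support. Let $\Phi$ be the universal covering of $U$ by the unit disc, with $\Phi(0)=\theta_0$ and $\Phi'(0)>0$. It commutes with conjugation. We use the metric $2|dw|/(1-|w|^2)$.

The points $\theta_i$, $i\in S$, lift to distinct real points $w_i$ with $|w_i|\le1/r$. The measure $\nu$ lifts to a measure on $|w|\le\rho:=1-\gamma$, where $\gamma=r^{-1/2}$. For $|t|,|t'|\le1$ put

$$\sigma_j=\sum_iw_i^j+t\int w^jd\nu+t'\,\overline{\int w^jd\nu},\qquad E(w)=\exp\Big(-\sum_{j\ge1}\frac{\sigma_j}{jw^j}\Big).$$

We have $|\sigma_j|\le4\rho^j$, so $|E|^{\pm1}\le Cr^2$ on $|w|\ge\rho+\gamma/4$. Let $E_r$ be the Laurent expansion of $E$, cut off after the term $w^{-r}$. Cauchy's estimates give $|E_r/E-1|\le e^{-\sqrt r/5}$ on $|w|\ge\rho+\gamma/2$. Hence the $r$ roots $w_i(t,t')$ of the monic polynomial $w^rE_r(w)$ lie in $|w|<\rho+\gamma/2$. At $t=t'=0$ they are the $w_i$.

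The function $\Psi=\log\ell\circ\Phi$ is bounded by 1 and vanishes at 0. Integrate $\Psi E_r'/E_r$ over the circle $|w|=\rho+3\gamma/4$, and compare with $E'/E=\sum_j\sigma_jw^{-j-1}$. This gives

$$\sum_i\Psi(w_i(t,t'))=\sum_i\Psi(w_i)+tX+t'\bar X+O(e^{-\sqrt r/6}).$$

The integral also shows that the left side is holomorphic in $(t,t')$. Let $F(t,t')$ be the value of $Z$ when the symbols of $S$ are moved to the points $\Phi(w_i(t,t'))$. Exponentiating, we get

$$F(t,t')=\mathbb E\exp(tX+t'\bar X)+O(e^{-\sqrt r/6}).$$

When $t'=\bar t$, the polynomial $w^rE_r$ has real coefficients. For small $t$ its roots stay real, because the $w_i$ are real and distinct. So $F(t,\bar t)\le1=F(0,0)$ by (6). Therefore $\partial_tF=0$ and $\partial_t\partial_{t'}F\le0$ at the origin. Cauchy's estimates for the error term give (9). ∎

## Appendix C. Proofs of Lemmas 6 and 7 (continuation)

### A. Proof of Lemma 6

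By (3) and (6), $f(\zeta^2)$ is bounded on $|\Im\zeta|\le1$. It is therefore Lipschitz on $|\Im\zeta|\le1/2$. Choose $c<1/2$ so that it varies by at most $1/10$ over distance $c$.

Let $I'\subset I$ be a closed interval containing $\theta_0$ on which $|f-1|\le1/10$. Let $U'$ be the corresponding part of $U_0$, so that $|f-1|\le1/5$ on $U'$.

Take $x'\in I'$ and $z=\zeta^2$ with $|\zeta-\sqrt{x'}|<c$. The vector $v=\pi_z/f(z)-\pi_{x'}/f(x')$ is centered, and $[v]\le C$. Let $v_0$ be its restriction to $|\sqrt y-\sqrt{x'}|\le W$. By (5), (6) and Lemma 4, every binned symbol $j$ satisfies

$$\|v\|^2\le-M(v_0,\bar v_0)+Ce^{-(W-1)^2}\le C\max_y\frac{|v_0(y)|}{R_j\pi_{\theta_j}(y)}+Ce^{-(W-1)^2}.$$

We choose $j$ so that the maximum is at most $A^{-1/2}$.

- **If $x'\ge L^{0.97}$,** let $j$ attain $N(x')$. We have $|v_0|\le e^{O(W)}\pi_{x'}$. By (3) and (4), the maximum is at most $\exp(O(WL^{0.515}))/A$.

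- **If $x'<L^{0.97}$,** take $\theta_j=\min(\theta_0,\theta)\le x'$. In either case $R_je^{-\mathrm{kl}(x_1,\theta_j)}\ge A$. The support of $v_0$ lies in $[0,x_1]$, and $\mathrm{kl}(0,\theta_j)=\theta_j\le\mathrm{kl}(x_1,\theta_j)$. By convexity, $\mathrm{kl}(y,\theta_j)\le\mathrm{kl}(x_1,\theta_j)$ on that support. Thus $R_j\pi_{\theta_j}(y)\ge A\pi_y(y)\ge A/L$, while $|v_0|\le C$.

Chaining $O(\sqrt L)$ such steps from $\theta_0$ gives $\|\pi_z\|\le\mu^2$ on $U'$. Hence $\|\ell-1\|_{\mathcal A}\le1/2$ there.

By the Schwarz–Pick lemma, the points of $I'$ are within hyperbolic distance $O(\sqrt L)=o(\log r)$ of $\theta_0$ in $U'$. The segments from $\theta_0$ to the $\theta_i$, $i\in S$, have hyperbolic length $O(\delta)$. So (10) gives $\|\ell-1\|_{\mathcal A}\le Cr\mu^2$ on $I'$ and at each $\theta_i$, $i\in S$.

This improves the assumed bound $1/10$, so by continuity the maximal interval $I'$ is $I$. Finally $\prod_{i\in S}\ell(\theta_i)=1+O(r^2\mu^2)$, which gives the claim about $\mathbb E$. ∎

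### B. Proof of Lemma 7

Suppose $|f-1|\le1/10$ on a disc $|z-\theta|\le t$ contained in $\Delta$. By Lemma 6 this holds for small $t>0$.

On $|z-\theta|=2t$, relations (3), (5) and (6) give $|f|\le2R^2\le2n^8$. By the three circles theorem, $|f-1|\le1/5$ on the disc of radius $t(1+1/(30L))$. On that disc we also have $\kappa\le2\varepsilon$. So $\|\ell-1\|_{\mathcal A}\le1/2$ there, by (12) and (13).

Apply Lemma 5 to the union of this open disc and $U_0$. Points with $|z-\theta|\le t$ are at hyperbolic distance $O(\sqrt L+\log L)$ from $\theta_0$. Hence (9) holds for measures on these points, and (10) gives $|f-1|\le Cr\sqrt\varepsilon$ there. By continuity, $t$ can be increased to the radius of $\Delta$. ∎

## Appendix D. Proof of Lemma 8 (size and Gaussianity of the noise)

On the support of $\chi$, relations (3) and (4) give
$$|\pi_z|^2/\pi_\theta^2=R\kappa\,\pi_x/\pi_\theta\le R^2\kappa\,e^{L^{0.85}}/N.$$
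Hence $|a|\le H\pi_\theta$ with $H=R\mu\sqrt\kappa$.

### A. Comparison with the form of the bin $B$

Apply Lemma 3 to $B$, with the $r$ slots of $S$ free. We obtain $G$, $\beta$, $(v_i)$ and $c_*$. Put $d=\pi_{\theta_0}-\beta$. Lemma 6 and $[\beta-\pi_\theta]\le\delta$ give $\|d\|_{\mathcal A}=O(r\delta)$. Computing in $\mathcal A$,

$$Z(\beta,\dots,\beta)=1+O(r^2\delta),\quad Z(d,\beta,\dots,\beta)=O(r\delta),\quad Z(d,d,\beta,\dots,\beta)=O(r^2\delta^2).$$

By Lemmas 2 and 3, these relations give

$$c_*=1+O(r^2\delta),\qquad G(d)=O(r\delta+\delta\langle d\rangle_G),\qquad \|d\|_G^2=G(d)^2+O(r^2\delta^2+\delta\langle d\rangle_G^2).$$

Hence $\langle d\rangle_G=O(r\delta)$.

Now use the formula of Lemma 3 with $\pi_{\theta_0}$ in the last $r-s$ slots, and expand $\pi_{\theta_0}=\beta+d$ inside $G$. For $s\le4$, the terms with $q\ge1$ factors $d$ contribute $O\big((Cr^{3/2}\langle d\rangle_G)^q\prod\langle a_i\rangle_G\big)$, by Lemmas 1(b) and 2. Therefore

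$$M(a_1,\dots,a_s)=G(a_1,\dots,a_s)+O\Big(r^{-1}\prod_i\langle a_i\rangle_G+\xi\prod_i[a_i]\Big)\qquad(s\le4). \tag{19}$$

### B. The sum rule

Put $\sigma=\langle a\rangle_G+H/R$. Place $\beta$ in slots $2,\dots,r$, and write $Z(v)$ for the resulting linear form in slot 1. For $j\ne1$, let $q_j$ be the vector in slot $j$, and let $Z_j$ be the bilinear form in slots $1$ and $j$. Computing in $\mathcal A$ again,

$$Z(v)=M(v)+O\big(r^3\delta\,M(|v|)\big). \tag{20}$$

Let $a'=a-(Z(a)/Z(\beta))\beta$. Lemmas 2 and 3 give $Z(a)=O(\sigma)$. So $\langle a'\rangle_G\le C\sigma$, $|a'|\le CH\beta$ and $Z(a')=0$.

Let $h$ equal $\bar\pi_z/|\pi_z|$ on $|\sqrt y-\sqrt x|\le2$, and zero elsewhere. By (7),

$$Z(ha')=-\sum_{j\ne1}Z_j(a',hq_j). \tag{21}$$

We first claim that $|Z_j(a',\bar a')|\le C\sigma^2$ for every $j\ne1$. Let $G'$ be the form with the slots $B\cup S\cup\{j\}$ free and with base $\beta$. Either $G'=G$ or Lemma 1(d) applies. In both cases
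$$\langle a'\rangle_{G'}\le C\sigma,\qquad \langle v_i-\beta\rangle_{G'}\le C\delta/\sqrt{R+r}.$$
The sum of $v_i-\beta$ over $B\setminus\{j\}$ is $0$ or $\beta-v_j$, so Lemma 2 applies to these vectors in $G'$.

Put the $\tilde v_i$ in the slots $B\setminus\{j\}$. This changes $Z_j(a',\bar a')$ by $O(\xi H^2)=O(\sigma^2)$. After the change, Lemmas 1(b) and 2 give $|Z_j(a',\bar a')|\le C\sigma^2Z_j(\beta,\beta)$, and (6) gives $Z_j(\beta,\beta)\le2$. This proves the claim.

Next, $Z_j$ is a stable 2-form, and $a'$ is centered for the base $q_j$. Let $w_j=(h-\gamma_j)q_j$ be the centered version of $hq_j$, so that $|\gamma_j|\le1$. The Cauchy–Schwarz inequality from Lemma 1(a) gives

$$|Z_j(a',hq_j)|=|Z_j(a',w_j)|\le C\sigma\sqrt{-Z_j(w_j,\bar w_j)} .$$

A variance is at most a second moment, so $Z_j(|w_j|^2/q_j,q_j)\le Z_j(|h|^2q_j,q_j)\le2[hq_j]$. For binned $j$, apply Lemma 4 to the other $R_j-1$ symbols of its bin, at the point $\theta_j$. This gives $-Z_j(w_j,\bar w_j)\le C[hq_j]/R_j+C\xi$.

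The terms of (21) fall into four groups.

- **Binned symbols with $\mathrm{kl}(x,\theta_j)\le10L$.** By (3), (4) and the definition of $N$, we have $R_j[hq_j]\le rN$. Each bin therefore contributes $O(\sigma\sqrt{rN})$, and there are at most $r^6$ such bins.

- **The other binned symbols.** Here $[hq_j]\le n^{-9}$ by (3) and (4). There are at most $n^4$ of them, so they contribute $O(\sigma)$.

- **The symbols of $S$.** They contribute $O(r\sigma)$.

- **Symbols with $\theta_j<n^{-3}$.** Since $h$ vanishes below $y=10$, we have $[hq_j]\le e\theta_j^{10}$. By (6) and $\sum\theta_j\le n$, they contribute $O(Hn^{-26})=O(\sigma)$.

Since $Z(ha)=Z(ha')+O(\sigma)$, we conclude that

$$|Z(ha)|\le r^8\sigma\sqrt N. \tag{22}$$

### C. Conclusion

We have $ha=|h\pi_z|-M(\chi\pi_z)\,h\pi_\theta/f(\theta)$. On the support of $h$, the ratio $\pi_\theta/\pi_x$ is within a factor $r$ of $N/R$. So on that support
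$$|\pi_z|=\sqrt{R\kappa\,\pi_x\pi_\theta}\ge\pi_x\sqrt{\kappa N/r}.$$
Also $M(|h|\pi_x)\ge f(x)-3e^{-4}\ge1/2$, by (5) and Lemma 6. Hence (20) gives $Z(|h\pi_z|)\ge\frac13\sqrt{\kappa N/r}$.

For the second term, the hypothesis of the lemma gives $R\kappa\ge e^{L^{0.8}}\ge\mu^{-2}$. By Lemma 7 and (5),

$$|M(\chi\pi_z)|\le|f(z)|+\mu\sqrt{R\kappa}\le3\mu\sqrt{R\kappa}.$$

Since $[h\pi_\theta]\le rN/R$ and $N\le R$, this term contributes only $O(r\mu\sqrt{\kappa N})$ to $Z(ha)$.

Comparing with (22) gives $\sigma\ge r^{-9}\sqrt\kappa$. As $H/R=\mu\sqrt\kappa$, it follows that $\langle a\rangle_G\ge r^{-10}\sqrt\kappa$.

Since $M(a)=0$, relation (19) now gives $G(a)=o(\|a\|_G)$ and $\|a\|=(1+o(1))\|a\|_G$. This proves the first assertion.

Since $H/R=o(\|a\|_G)$, Lemma 1(c) and (19) give

$$M(a,a,\bar a,\bar a)-|M(a,a)|^2=(2+o(1))\|a\|^4 .$$

By (12), (14) and Lemma 1(b), replacing $a$ with $b$ changes the left side by $O(\mu\kappa^2)$. This proves the second assertion. ∎

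## Appendix E. Proof of Theorem 2 (the number of level sets)

Let $(X_1,\dots,X_K)$ have law proportional to $\Gamma(y_1,\dots,y_K)\prod_i\pi_{\theta_i}(y_i)$. Each $X_i$ is zero or an observed count. By (6), $\Pr(X_i\in E)\le[\mathbf 1_E\pi_{\theta_i}]$ for every set $E$.

**Upper bound.** By (5), $\Pr(|\sqrt{X_i}-\sqrt{\theta_i}|>1)\le2/e<1$. So each $\sqrt{\theta_i}$ is within distance 1 of zero or of the square root of an observed count. The $\theta_i$ therefore occupy at most $3J+2\le5J$ windows, and Theorem 1 applies to each.

**Lower bound.** Let $y\ge4L$ be an observed count, so that $\sum_i\Pr(X_i=y)\ge1$. The symbols with $\theta_i<1$ contribute at most $\sum_i(e\theta_i/y)^y\le ne^{-y}$ to this sum. The symbols with $\theta_i\ge1$ and $|\sqrt{\theta_i}-\sqrt y|>2\sqrt L$ contribute at most $2n^{-3}$.

So some visible value satisfies $|\sqrt{\theta_i}-\sqrt y|\le2\sqrt L$. One value can do this for at most $4\sqrt L+2$ windows. Thus $V\ge(J-2\sqrt L)/(4\sqrt L+2)$, which proves (2).

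**The exponent.** Since $\sum_{k\le J}k^2\le n$, we have $J\le(3n)^{1/3}$. Now take the counts $4,9,16,\dots$, with the last one enlarged so that the total is $n$. This sample has no singletons, and $J\sim(3n)^{1/3}$.

**Samples without singletons.** In this case the PML has no continuous part [2, Theorem 2], and $X_i\ne1$. Stationarity in $\theta_i$ says that $X_i$ has mean $\theta_i$. If $\theta_i\le1/2$, then $y\pi_{\theta_i}(y)\le2e\theta_i^2\pi_1(y)$ for $y\ge2$. So (6) gives $\theta_i\le2e\theta_i^2$. Hence $\theta_i\ge1/(2e)$ for all $i$. Every atom is visible, and $K\le2en$.

Put $k=\min(n,\lfloor5Je^{L^{0.99}}\rfloor)$. Enumerate the $n^{O(k)}$ admissible lists of sizes of at most $k$ level sets. For each list, the likelihood is proportional to an integer polynomial of degree $n$ in the level values. Its coefficients can be found in time $n^{O(k)}$. To do so, assign the observed symbols to levels one at a time, recording for each level the number of symbols assigned and their total count.

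Such a polynomial can be maximized exactly over a simplex, and the resulting algebraic numbers compared, in time $n^{O(k)}$ [16, Chapter 14]. ∎

## Appendix F. Proof of Theorem 3 ($D$-dimensional PML on a binary alphabet)

Write $p_1^{(d)}=e^{t_d}/(2\cosh t_d)$ and $a_d=n_d(2\hat p_1^{(d)}-1)$. The hypothesis reads $\sum_da_d^2/n_d\le1$. The likelihood, divided by its value at the uniform tuple, is

$$\cosh\Big(\sum_da_dt_d\Big)\Big/\prod_d(\cosh t_d)^{n_d}.$$

The function $g(s)=\log\cosh\sqrt s$ is increasing and concave, with $g(0)=0$. It is therefore subadditive. By the Cauchy–Schwarz inequality,

$$g\Big(\big(\textstyle\sum_da_dt_d\big)^2\Big)\le g\Big(\sum_dn_dt_d^2\Big)\le\sum_dn_d\,g(t_d^2).$$

So the ratio is at most 1. Boundary distributions follow by continuity. ∎
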